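# OPTIMAL AUGMENTED SUPPORT TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph Laplacian can be preconditioned by a tree with extra edges, following Vaidya, or by a tree with extra vertices, following Gremban and Miller. We determine what can be achieved when both are allowed. For every $t\ge0$, every connected, positively weighted graph on $n$ vertices has a preconditioner that consists of a tree on at most $2n$ vertices plus at most $t$ edges and has condition number $O(1+n/(t+1))$. Among positively weighted preconditioners this is optimal in the worst case, however many extra vertices are used. The proof establishes existence and does not give an efficient algorithm. For the unit-weight grid of side $m$ in a fixed dimension $d\ge2$, we show that the optimum is $\Theta(1+m/(t+1)^{1/d})$.

**1. Introduction.** This paper determines how well a graph Laplacian can be preconditioned by a positively weighted graph that is almost a tree. Bern, Gilbert, Hendrickson, Nguyen, and Toledo [4] describe two ways to improve on a spanning tree. Vaidya adds edges, which lower the condition number but make the factorization more expensive. Gremban and Miller [9] add vertices, which represent the sets of a hierarchical partition and cost almost nothing to eliminate. The two constructions are analyzed separately in [4]. We ask what happens when they are combined. If extra vertices are free and $t$ extra edges are allowed, how small can the condition number be?

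Our main goal is to answer this question, up to a constant factor, for the worst graph on $n$ vertices. A second goal is to answer it for the model problem on a regular grid.

A conventional support-graph proof chooses one family of paths that works for all vectors. We choose the paths after seeing the vector. Each extra vertex of the tree receives the median of the vector over the set that it represents. The required paths then form a single-commodity flow, and the max-flow min-cut theorem supplies them with no logarithmic loss.

In §2 and §3 we develop this method and apply it to trees. In §4 and §5 we add the extra edges. The lower bounds and the model problem are treated in §6, and §7 lists what remains open.

**1.1. A Summary of the Results.** Theorem 5.3 shows that every connected, positively weighted graph on $n$ vertices has a preconditioner with at most $n$ extra vertices, at most $t$ extra edges, and condition number

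$$O\Bigl(1+\frac{n}{t+1}\Bigr).$$

The constant is absolute; it does not depend on the weights or the degrees. The preconditioner consists of a core with at most $t+1$ vertices, from which hang trees of depth $O(\log n)$. These trees can be eliminated in parallel and without fill. Theorem 6.2 gives a matching lower bound, on unweighted planar graphs of maximum degree three, for all positively weighted preconditioners with at most $t$ extra edges.

For comparison, Vaidya's construction gives $O(n^2/t)$ on graphs of bounded degree, and $O(n^2/t^2)$ if they are also planar [4]. Boman and Hendrickson [6] improved on maximum-weight trees by using low-stretch trees. Kolla, Makarychev, Saberi, and Teng [13] then obtained $n/t$ times the average stretch of a spanning tree, up to a constant. That stretch can be made $O(\log n\log\log n)$ [1], or $O(\log n)$ according to a recent preprint [10], and it is $\Omega(\log n)$ on some graphs [2]. Jambulapati and Sidford [11] obtained $(n/t)^{1+o(1)}$ when $n/t$ exceeds a fixed power of $\log n$.

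Extra vertices have also been studied further. Maggs, Miller, Parekh, Ravi, and Woo [15] built support trees for all graphs from Räcke's decomposition [19], with bounds that contain polylogarithmic factors. Koutis and Miller [14] joined cluster vertices by a contracted graph, as we do in the core. To our knowledge, the optimal worst-case order was not known even for $t=0$.

Our upper bound has two weaknesses. The preconditioners of [11, 13] are reweighted subgraphs and can be computed in polynomial time. Ours need the extra vertices, and we prove only that they exist.

For the unit-weight grid of side $m$ in a fixed dimension $d\ge2$, Theorem 6.3 shows that every positively weighted preconditioner with condition number $\kappa$ contains a $d$-dimensional grid of side $\lfloor cm/\kappa\rfloor$ as a minor. It follows that the optimum with $t$ extra edges is $\Theta(1+m/(t+1)^{1/d})$. It also follows that in three dimensions no planar preconditioner of this kind improves on the best tree by more than a constant factor. Miller and Richter [17] proved earlier lower bounds for spanning subgraphs of the square grid.

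**2. Basic Tools.** Throughout, $A$ is the Laplacian of a connected graph with positive edge weights $w_{uv}$ on a set $V$ of $n\ge2$ vertices. We write

$$A(x)=x^TAx=\sum_{uv}w_{uv}(x_u-x_v)^2,$$

and we use the same notation for other quadratic forms. The part of this sum that comes from edges inside a set $U$ is $A_U(x)$. The total weight of the edges between disjoint sets $Y$ and $Z$ is $w(Y,Z)$. The *boundary weight* of $U$ is $\partial(U)=w(U,V\setminus U)$, and the share of it at $v\in U$ is $\mu_U(v)=w(\{v\},V\setminus U)$. For a function $\mu$ on vertices, $\mu(Z)$ is its sum over $Z$.

**2.1. Preconditioners with Extra Vertices.** We consider the following class.

DEFINITION 2.1. *A* support graph *for $A$ is a connected graph with positive edge weights whose vertex set contains $V$. We identify it with its Laplacian $B$. It has $t$* extra edges *if it is a tree plus $t$ edges. Its Schur complement on $V$ is the form $S(x)=\min_yB(x,y)$, where $y$ ranges over values at the extra vertices. The* condition number *$\kappa(A,B)$ is the ratio of the largest to the smallest value of $A(x)/S(x)$ over nonconstant $x$.*

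This is the condition number that governs preconditioning in a larger space [4, 9]. Our upper bounds extend to matrices with positive row sums: scale $B$ so that $A\preceq S\preceq\kappa A$, and add the same nonnegative diagonal on $V$ to both matrices.

**2.2. The Median Lemma: Routing One Vector at a Time.** We first turn a condition on cuts into a family of paths.

LEMMA 2.2 (Routing Lemma). *Let $Z\subsetneq U\subseteq V$. Let $\mu\ge0$ satisfy $\mu(Y)\le\alpha\,w(Y,U\setminus Y)$ for all $Y\subseteq Z$. Then each $v\in Z$ can send $\mu(v)$ units of flow along simple paths in $U$ that stop at their first vertex outside $Z$, so that the total flow on each edge $e$ is at most $\alpha w_e$.*

*Proof.* Join a source to each $v\in Z$ with capacity $\mu(v)$. Give each edge $e$ in $U$ capacity $\alpha w_e$, and merge $U\setminus Z$ into a sink. The cut that places $Y\subseteq Z$ on the source side has capacity $\mu(Z\setminus Y)+\alpha w(Y,U\setminus Y)\ge\mu(Z)$. A maximum flow therefore saturates the source edges, and we decompose it into paths. □

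A *median* of $x$ on $U$ is a number $y$ such that at most $|U|/2$ vertices of $U$ have $x_v>y$ and at most $|U|/2$ have $x_v<y$.

LEMMA 2.3 (Median Lemma). *Let $\mu\ge0$ satisfy $\mu(Z)\le\alpha\,w(Z,U\setminus Z)$ for all $Z\subseteq U$ with $|Z|\le|U|/2$. If $y$ is a median of $x$ on $U$, then*

$$\sum_{v\in U}\mu(v)(x_v-y)^2\le\frac{\alpha|U|}{2}A_U(x).$$

*Proof.* Let $f=(x-y)_+$ and $g=(y-x)_+$. Apply Lemma 2.2 to $Z=\{v\in U:f_v>0\}$. A path from $v$ has at most $|U|/2$ edges and ends where $f=0$. By the Cauchy–Schwarz inequality, $f_v^2$ is at most $|U|/2$ times the sum of the squared differences of $f$ along the path. Summing over the flow gives $\sum_v\mu(v)f_v^2\le(\alpha|U|/2)A_U(f)$. The same bound holds for $g$, and $A_U(f)+A_U(g)\le A_U(x)$. □

In the language of [4], the congestion is $\alpha$ and the dilation is $|U|/2$.

**2.3. The Partition Lemma: Boundaries That Can Be Routed.** Fix a real number $k\ge1$, which will be the order of the condition number. Small sets have small dilation, so we can allow them more congestion. We call a nonempty set $U$ with $|U|\le k$ *linked* if

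$$\mu_U(Z)\le14\sqrt{k/|U|}\;w(Z,U\setminus Z)\qquad\text{for all }Z\subseteq U\text{ with }|Z|\le|U|/2.$$

If $U$ is linked and $y_U$ is a median of $x$ on $U$, the Median Lemma gives

$$\sum_{v\in U}\mu_U(v)(x_v-y_U)^2\le7\sqrt{k|U|}\,A_U(x).\tag{2.1}$$

The next lemma is a variant of the decompositions of Räcke [19] and of Bienkowski, Korzeniowski, and Räcke [5]. A threshold that depends on the size of the set takes the place of their logarithmic thresholds.

LEMMA 2.4 (Partition Lemma). *Let $W\subseteq V$ and $1\le\ell\le k$. Then $W$ has a partition into linked sets of size at most $\ell$ with the following property. If $\nu(v)=\mu_U(v)$, where $U$ is the part that contains $v$, then*

$$\nu(Z)\le4\,\partial(Z)\qquad\text{for all }Z\subseteq W\text{ with }|Z|\le\ell.$$

*Proof.* Let $\phi(j)=1+\sqrt{j/k}$, which increases from 1 to 2 on $[0,k]$. Among the partitions of $W$ into sets of size at most $\ell$, choose one that minimizes the cost $\sum_U\phi(|U|)\partial(U)$.

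Let $U$ be a part, and let $Z\subseteq U$ with $|Z|\le|U|/2$. Splitting $U$ into $Z$ and $U\setminus Z$ increases the cost by at most

$$4w(Z,U\setminus Z)-\bigl(\phi(|U|)-\phi(|U|/2)\bigr)\mu_U(Z).$$

This quantity must be nonnegative. Since $4/(1-1/\sqrt2)<14$, the set $U$ is linked.

Now let $Z\subseteq W$ with $|Z|\le\ell$. Remove the vertices of $Z$ from their parts and make $Z$ a new part. We have

$$\partial(U\setminus Z)=\partial(U)-\nu(U\cap Z)+w(U\cap Z,U\setminus Z),$$

and the last terms add up to at most $\partial(Z)$. The cost of the old parts therefore increases by at most $2\partial(Z)-\nu(Z)$. The new part costs at most $2\partial(Z)$, so minimality gives $\nu(Z)\le4\partial(Z)$. □

**3. Support Trees with Linear Condition Number.** This section describes the form of our preconditioners and analyzes the case $t=0$.

We start from a hierarchy of sets. The sets of level 0, called *groups*, partition $V$. Each group is partitioned into sets of level 1, which must be proper subsets of $V$. For $i\ge1$, each set of level $i$ with more than one element is partitioned into at least two sets of level $i+1$.

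The graph $B$ has a vertex for each member of the hierarchy. The singletons of positive level are identified with the vertices of $V$. A set $U$ of level $i\ge1$ is joined to its parent $U^+$ by an edge of weight $i^2\partial(U)$. Apart from the factor $i^2$, these are the weights of Gremban and Miller. Let $Q$ be the Laplacian obtained from $A$ by contracting each group to a vertex. We join the groups by a graph $\tilde Q\succeq Q$, the *core*. Writing $y_U$ for the value at $U$, with $y_{\{v\}}=x_v$ at the leaves, we have

$$B(x,y)=\tilde Q(y)+\sum_{i\ge1}i^2\sum_{U\text{ of level }i}\partial(U)(y_U-y_{U^+})^2.\tag{3.1}$$

If there are $p$ sets of level 1, then there are at most $p$ groups and at most $n-p$ other extra vertices. Hence $B$ has at most $2n$ vertices. It is connected, and all its cycles lie in the core.

LEMMA 3.1. *For every hierarchy, $A\preceq5S$.*

*Proof.* Let $uv$ be an edge of $A$. Connect $u$ to $v$ through their lowest common ancestor if they lie in the same group. Otherwise go up to the group of $u$, step to the group of $v$, and go down. The route uses at most two edges $UU^+$ of each level, and each such $U$ contains exactly one of $u$ and $v$.

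Since $1+2\sum_ii^{-2}<5$, the Cauchy–Schwarz inequality bounds $(x_u-x_v)^2$ by 5 times a weighted sum of the squared differences along the route. An edge of level $i$ has weight $i^2$ in this sum, and the step between groups has weight 1. Multiplying by $w_{uv}$ and summing gives $A(x)\le5B(x,y)$ for every $y$. □

To *refine* a linked set $W$ with $|W|\ge2$, we apply the Partition Lemma with $\ell=|W|/2$. The children are linked, so they can be refined in turn.

LEMMA 3.2. *Let $W$ be a linked set that has been refined. Let $y_W$ and $y_U$ be medians of $x$ on $W$ and on its children $U$. Then*

$$\sum_U\partial(U)(y_U-y_W)^2\le74\sqrt{k|W|}\,A_W(x).$$

*Proof.* Let $\nu$ be as in the Partition Lemma. Since $\partial(U)=\nu(U)$, the left side is at most

$$2\sum_U\sum_{v\in U}\nu(v)(x_v-y_U)^2+2\sum_{v\in W}\nu(v)(x_v-y_W)^2.$$

By (2.1), the first term is at most $14\sqrt{k|W|}A_W(x)$. Because $W$ is linked, every $Z\subseteq W$ with $|Z|\le|W|/2$ satisfies

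$$\nu(Z)\le4\partial(Z)=4w(Z,W\setminus Z)+4\mu_W(Z)\le60\sqrt{k/|W|}\;w(Z,W\setminus Z).$$

By the Median Lemma, the second term is at most $60\sqrt{k|W|}A_W(x)$. □

THEOREM 3.3. *Every connected, positively weighted graph on $n$ vertices has a support graph $B$ that is a tree with at most $2n$ vertices and depth $O(\log n)$, and that satisfies $\kappa(A,B)=O(n)$.*

*Proof.* Take $k=n$ and let $V$ be the only group. It is linked because $\mu_V=0$. Refine it recursively. Given $x$, assign to each set a median of $x$ on that set.

The sets of level $i$ are disjoint and have size at most $2^{1-i}k$. By Lemma 3.2, the edges between refined sets and their children contribute at most

$$74k\sum_{i\ge0}(i+1)^2\,2^{(1-i)/2}A(x)=O(k)A(x)\tag{3.2}$$

to $B(x,y)$. There are no other edges, so $S\preceq O(n)A$. Lemma 3.1 completes the proof. □

**4. Anchor Vertices.** To obtain a condition number $O(k)$ with $k<n$, we will apply the Partition Lemma to $V$ with $\ell=k$. The difficulty is that it may produce far more than $n/k$ parts, too many to place in the core. This section finds $O(n/k)$ vertices around which the parts can be gathered.

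**4.1. The Scaling and Pinning Lemmas.** We first add a diagonal to $A$ that has the same relative effect at every vertex. This is a form of the scaling argument of Forster [7].

LEMMA 4.1 (Scaling Lemma). *If $1<q<n$, there is a positive diagonal matrix $\Delta=\mathrm{diag}(\delta_v)$ such that $\Gamma=(A+\Delta)^{-1}$ satisfies $\delta_v\Gamma_{vv}=1/q$ for all $v$.*

*Proof.* With $\delta_v=e^{u_v}$, the equations say that $u$ is a critical point of

$$F(u)=\log\det(A+\Delta)-\frac1q\sum_vu_v.$$

All proper principal minors of $A$ are positive. The determinant is therefore a sum, with positive coefficients, of the terms $\exp\sum_{v\in Z}u_v$ over nonempty $Z\subseteq V$. Up to an additive constant, $F(u)$ is at least

$$F_0(u)=\max_{Z\ne\emptyset}\sum_{v\in Z}u_v-\frac1q\sum_vu_v.$$

If $u$ has a positive entry, taking $Z=\{v:u_v>0\}$ shows that $F_0(u)>0$. If $u\le0$ and $u\ne0$, then $\max_vu_v\ge\frac1n\sum_vu_v>\frac1q\sum_vu_v$, so again $F_0(u)>0$. Since $F_0$ is continuous and positively homogeneous, $F$ tends to infinity with $\|u\|$ and attains its minimum. □

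The next proof adapts the barrier method of Batson, Spielman, and Srivastava [3].

LEMMA 4.2 (Pinning Lemma). *Let $\Delta$ be a positive diagonal matrix, and let $N=\mathrm{tr}\,\Delta(A+\Delta)^{-1}$. There is a nonempty set $R\subseteq V$ with $|R|\le\lceil4N\rceil$ such that $\Delta(x)\le A(x)$ whenever $x$ vanishes on $R$.*

*Proof.* We maintain a set $R$ and a number $s$ with two properties. The principal submatrix $M$ of $A+s\Delta$ on $V\setminus R$ is positive definite. The matrix $X=\Delta^{1/2}M^{-1}\Delta^{1/2}$, with $\Delta$ restricted to $V\setminus R$, has trace at most $N$. Both hold for $R=\emptyset$ and $s=1$.

Adding a vertex $v$ to $R$ replaces $X$ by $X'=X-Xe_ve_v^TX/X_{vv}$, whose zero row and column we then delete. The trace drops by $(X^2)_{vv}/X_{vv}$. We choose $v$ to maximize this ratio, so the drop is at least $\mathrm{tr}X^2/\mathrm{tr}X\ge\mathrm{tr}X^2/N$.

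Next we decrease $s$ by $\epsilon=1/(2N)$. Each eigenvalue $\xi$ of $X'$ satisfies $\epsilon\xi\le1/2$. Hence $M$ remains positive definite, and $\xi$ becomes $\xi/(1-\epsilon\xi)\le\xi+\xi^2/N$. The trace rises by at most $\mathrm{tr}X'^2/N\le\mathrm{tr}X^2/N$, because $0\preceq X'\preceq X$. Both properties are preserved.

After at most $\lceil4N\rceil$ rounds, either $R=V$ or $s\le-1$. The conclusion holds in both cases. □

**4.2. The Anchor Lemma: From Small Sets to All Vectors.** The Partition Lemma controls $\nu$ only on small sets. To use it on a vector with large support, we cut the graph into small sets at random. The walks below are a finite version of Sznitman's random interlacements [20], and the first-visit rule follows Kleinberg and Tardos [12].

LEMMA 4.3. *Let $q$ and $\Delta$ be as in the Scaling Lemma. There is a random partition of $V$ in which the part containing any given vertex has expected size at most $2q$, and which satisfies, for every $x$,*

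$$\mathbb E\sum_{ab\text{ cut}}w_{ab}(x_a^2+x_b^2)\le3q\,\Delta(x)+4A(x).$$

*Proof.* Consider a random walk that moves from $a$ to $b$ with probability $w_{ab}/(A_{aa}+\delta_a)$ and stops with the remaining probability. Let $h(a,b)$ be the probability that the walk started at $a$ visits $b$, counting the start as a visit. The vector $h(\cdot,b)$ equals 1 at $b$ and is annihilated by the other rows of $A+\Delta$. Therefore

$$h(a,b)=\Gamma_{ab}/\Gamma_{bb}=q\,\Gamma_{ab}\delta_b,$$

and in particular $\delta_ah(a,b)=\delta_bh(b,a)$. The identity $\Gamma\Delta\mathbf1=\mathbf1$ and the $(b,b)$ entry of $(A+\Delta)\Gamma=I$ give

$$\sum_bh(a,b)=q\qquad\text{and}\qquad\delta_b+\sum_aw_{ab}\bigl(1-h(a,b)\bigr)=q\delta_b.\tag{4.1}$$

Run an infinite sequence of independent walks, each started at $a$ with probability $\delta_a/\delta(V)$. One walk visits $b$ with probability

$$p_b=\sum_a\frac{\delta_ah(a,b)}{\delta(V)}=\frac{q\delta_b}{\delta(V)}>0.$$

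Assign each vertex to the first walk that visits it. This defines the partition.

The part containing $a$ lies in the range of a walk that is conditioned to visit $a$. An unconditioned walk visits both $a$ and $b$ with probability at most $p_ah(a,b)+p_bh(b,a)=2p_ah(a,b)$. By (4.1), the part has expected size at most $2q$.

The edge $ab$ is cut only if the first walk to reach one of its endpoints goes on to miss the other. This has probability at most $(1-h(a,b))+(1-h(b,a))$. Summing over ordered pairs, we bound the expectation in the lemma by

$$\sum_{(a,b)}w_{ab}\bigl(1-h(a,b)\bigr)(x_a^2+x_b^2).$$

Now use $x_a^2+x_b^2\le3x_b^2+2(x_a-x_b)^2$ and the second identity in (4.1). □

LEMMA 4.4 (Anchor Lemma). *Let $4<k<n$, and let $\nu\ge0$ satisfy $\nu(Z)\le4\partial(Z)$ whenever $|Z|\le k$. There is a nonempty set $R\subseteq V$ with $|R|\le17n/k$ such that*

$$\sum_v\nu(v)x_v^2\le44k\,A(x)\qquad\text{whenever }x\text{ vanishes on }R.$$

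*Proof.* Apply the Scaling Lemma with $q=k/4$. Then apply the Pinning Lemma, in which $N=n/q$. It gives a set $R$ with $|R|\le\lceil16n/k\rceil\le17n/k$.

Let $Z$ be any set with $|Z|\le k$. Route $\nu$ out of $Z$ by Lemma 2.2, with $U=V$ and $\alpha=4$. If a path starts at $v$ and its last vertex in $Z$ is $a$, then

$$x_v^2\le2x_a^2+2k\sum(x_i-x_j)^2,$$

where the sum is over the edges $ij$ of the path that lie inside $Z$. Summing over the flow gives

$$\sum_{v\in Z}\nu(v)x_v^2\le8kA_Z(x)+8\sum_{a\in Z,\ b\notin Z}w_{ab}x_a^2.$$

Add these inequalities over the parts of size at most $k$ in the partition of Lemma 4.3, and take expectations. By Markov's inequality, each vertex lies in such a part with probability at least $1/2$. Hence

$$\frac12\sum_v\nu(v)x_v^2\le8kA(x)+24q\,\Delta(x)+32A(x).$$

If $x$ vanishes on $R$, then $\Delta(x)\le A(x)$, and the right side is at most $(14k+32)A(x)\le22kA(x)$. □

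We call the vertices of $R$ *anchors*.

**5. Augmented Support Trees.** We now assign the parts to anchors, first fractionally and then integrally.

LEMMA 5.1. *In the setting of the Anchor Lemma, there are probability distributions $p_v$ on $R$, one for each $v\in V$, such that every vector $x$ satisfies*

$$\sum_v\nu(v)\sum_{r\in R}p_v(r)(x_v-x_r)^2\le44k\,A(x).$$

*Proof.* Let $X$ be a positive semidefinite matrix of trace 1, and write it as the Gram matrix of vectors $\xi_v$. Consider

$$\sum_v\nu(v)\sum_rp_v(r)\|\xi_v-\xi_r\|^2-44k\sum_{uv}w_{uv}\|\xi_u-\xi_v\|^2.$$

This expression is affine in $p$ and linear in $X$, and both range over compact convex sets. By the minimax theorem, it suffices to find for each $X$ some $p$ that makes it nonpositive.

Concentrate $p_v$ on an anchor that attains $f_v=\min_{r\in R}\|\xi_v-\xi_r\|$. The vector $f$ vanishes on $R$, and $|f_u-f_v|\le\|\xi_u-\xi_v\|$. The Anchor Lemma, applied to $f$, gives the required inequality. □

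We use two published results.

* Marcus, Spielman, and Srivastava [16, Theorem 1.4]: Let $\zeta_i$ be independent random vectors, each with finitely many values. If $\sum_i\mathbb E\zeta_i\zeta_i^T=I$ and $\mathbb E\|\zeta_i\|^2\le1$ for all $i$, then $\sum_i\zeta_i\zeta_i^T\preceq4I$ with positive probability. The equality in the hypothesis can be relaxed to $\preceq$ by adding deterministic vectors.
* Batson, Spielman, and Srivastava [3, Theorem 1.1, with $d=4$]: Every Laplacian $Q$ on $g$ vertices has a reweighted subgraph $\tilde Q$ with at most $4(g-1)$ edges and $Q\preceq\tilde Q\preceq9Q$.

LEMMA 5.2 (Grouping Lemma). *Let $4<k<n$, and partition $V$ by the Partition Lemma with $\ell=k$. The parts can be collected into at most $34n/k$ groups with the following property. For every $x$, with medians $y_U$ on the parts, the groups can be given values $y_{U^+}$ such that*

$$\sum_U\partial(U)(y_U-y_{U^+})^2\le816k\,A(x).$$

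*Proof.* The function $\nu$ of the Partition Lemma satisfies the hypothesis of the Anchor Lemma. Take $R$ and $p_v$ from Lemma 5.1. For each part $U$ we have $\nu(U)=\partial(U)>0$, and we define

$$p_U=\frac1{\partial(U)}\sum_{v\in U}\nu(v)p_v,\qquad\bar x_U=\sum_rp_U(r)x_r.$$

Let $C$ be the positive semidefinite matrix of the form

$$C(x)=\sum_U\partial(U)\sum_rp_U(r)(x_r-\bar x_U)^2.$$

This form depends only on the values of $x$ on $R$, so $C$ has rank at most $|R|$. By (2.1) and Lemma 5.1,

$$\begin{aligned}\sum_U\partial(U)(y_U-\bar x_U)^2+C(x)&=\sum_U\sum_{v\in U}\nu(v)\sum_rp_v(r)(y_U-x_r)^2\\&\le2(7k+44k)A(x)=102kA(x).\end{aligned}\tag{5.1}$$

Choose anchors $r(U)$ independently from the distributions $p_U$, and put

$$\zeta_U=\sqrt{\partial(U)}\,(C^\dagger)^{1/2}\bigl(e_{r(U)}-p_U\bigr),$$

where $C^\dagger$ is the pseudoinverse. Every possible value of $e_{r(U)}-p_U$ lies in the range of $C$, and $\sum_U\mathbb E\zeta_U\zeta_U^T$ is the orthogonal projection onto that range. Taking traces gives $\sum_U\mathbb E\|\zeta_U\|^2\le|R|$.

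Call $U$ *exceptional* if $\mathbb E\|\zeta_U\|^2>1$. There are at most $|R|$ exceptional parts. By the theorem of Marcus, Spielman, and Srivastava, the anchors of the other parts can be chosen so that

$$\sum_{U\text{ not exceptional}}\partial(U)(x_{r(U)}-\bar x_U)^2\le4C(x)\qquad\text{for all }x.\tag{5.2}$$

Each exceptional part $U$ forms its own group, with value $y_U$. The other parts with a common anchor $r$ form one group, with value $x_r$. There are at most $2|R|$ groups, and they do not depend on $x$. By (5.2), the sum in the lemma is at most $2\sum_U\partial(U)(y_U-\bar x_U)^2+8C(x)$. By (5.1), this is at most $816kA(x)$. □

We can now prove the main result.

THEOREM 5.3. *For every connected, positively weighted graph on $n$ vertices and every integer $t\ge0$, there is a support graph $B$ with at most $2n$ vertices and at most $t$ extra edges such that*

$$\kappa(A,B)=O\Bigl(1+\frac n{t+1}\Bigr).$$

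*The graph $B$ consists of a core with at most $t+1$ vertices and of trees of depth $O(\log n)$ rooted in the core.*

*Proof.* If $t\le102$ or $n\le5$, Theorem 3.3 applies. Otherwise let $k=\max(5,102n/t)$, so that $4<k<n$.

Take the groups of Lemma 5.2 as level 0 and its parts as level 1. The parts are linked, and we refine them recursively. The number of groups is $g\le34n/k\le t/3$. Choose a core with $Q\preceq\tilde Q\preceq9Q$ and at most $4(g-1)$ edges. Then $B$ has at most $3(g-1)\le t$ extra edges.

Given $x$, assign medians to the sets of positive level and the values from Lemma 5.2 to the groups. We bound the terms of (3.1). The edges of level 2 and higher contribute $O(k)A(x)$, by the calculation in (3.2). The edges of level 1 contribute at most $816kA(x)$.

It remains to bound the core. Write $z_v$ for the value of the group that contains $v$. By (2.1) and Lemma 5.2,

$$\sum_v\nu(v)(x_v-z_v)^2\le2(7k+816k)A(x).$$

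An edge $uv$ between different groups also joins different parts, so it is counted in both $\nu(u)$ and $\nu(v)$. Writing $z_u-z_v=(z_u-x_u)+(x_u-x_v)+(x_v-z_v)$, we obtain

$$Q(y)\le3A(x)+3\sum_v\nu(v)(x_v-z_v)^2.\tag{5.3}$$

Thus $\tilde Q(y)=O(k)A(x)$, and so $S\preceq O(k)A$. Lemma 3.1 gives $A\preceq5S$. □

**6. Lower Bounds and the Model Problem.** The lower bounds in this section apply to all support graphs, with any number of extra vertices. We scale $B$ so that $A\preceq S\preceq\kappa A$, where $\kappa=\kappa(A,B)$.

**6.1. The Plateau Lemma.** The extra vertices of $B$ have no given positions in the graph of $A$. We locate them by harmonic extension. For $f:V\to[0,1]$, let $\hat f$ be the extension of $f$ that minimizes $B$. The map $f\mapsto\hat f$ is linear, and it preserves order and constants.

The *plateau* of $f$ is the set $\{v\in V:f_v=1\}$. The *components* of $f$ are the connected components of the subgraph of $B$ induced by $\{\hat f>1/2\}$.

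LEMMA 6.1 (Plateau Lemma). *The edges of $A$ that join plateau vertices in different components of $f$ have total weight at most $2\kappa A(f)$. If $f$ and $f'$ have disjoint supports, then every component of $f$ is disjoint from every component of $f'$.*

*Proof.* For a component $K$, let $g_K$ equal $2\hat f-1$ on $K$ and 0 elsewhere. No edge of $B$ joins two components, so

$$\sum_KA(g_K|_V)\le\sum_KB(g_K)=B\bigl((2\hat f-1)_+\bigr)\le4B(\hat f)\le4\kappa A(f).$$

Each edge described in the lemma contributes its weight to two terms on the left. For the second claim, $f+f'\le1$ implies $\hat f+\hat f'\le1$. □

We use the lemma to find minors of $B$. Suppose that each vertex and each edge of a graph $H$ is represented by a connected subgraph of $B$. Suppose also that two of these subgraphs meet exactly when they represent an edge and one of its endpoints. Then $H$ is a minor of $B$: contract the subgraphs of the vertices, and choose a connecting path in the subgraph of each edge. Taking a minor cannot increase the dimension of the cycle space, which for $B$ is the number of extra edges.

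This way of representing $H$ resembles the fat minors of Georgakopoulos and Papasoglu [8]. Rabinovich and Raz [18] proved related bounds for distances.

THEOREM 6.2. *For all $n\ge2$ and $t\ge0$, there is a connected, unweighted planar graph with $n$ vertices and maximum degree at most 3 for which every support graph with at most $t$ extra edges has condition number $\Omega(1+n/(t+1))$.*

*Proof.* Let $\ell=\lfloor n/(18t+24)\rfloor$. If $\ell=0$, the bound $\kappa\ge1$ suffices. Otherwise let $H$ be the ladder with $t+2$ rungs, which has $3t+4$ edges and $t+1$ independent cycles. Replace its edges by paths of length at least $6\ell$, so that the resulting graph has exactly $n$ vertices.

For a vertex of $H$, take the function that equals 1 up to distance $2\ell$ from it and falls linearly to 0 at distance $3\ell$. For an edge of $H$, take the function supported on its path that vanishes within distance $\ell$ of either end, equals 1 at distance at least $2\ell$ from both ends, and is linear in between. Each of these functions has $A(f)\le3/\ell$ and a connected plateau. The plateaus of an edge and of its endpoint meet. All other pairs of functions have disjoint supports.

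If $\kappa<\ell/6$, then $2\kappa A(f)<1$, so the Plateau Lemma puts each plateau in a single component. These components exhibit $H$ as a minor of $B$, which forces $t+1$ extra edges. Hence $\kappa\ge\ell/6$. □

**6.2. Analysis of the Model Problem.** On a grid the same tools give a different exponent. The constants in this subsection depend on $d$.

THEOREM 6.3. *Fix $d\ge2$, and let $A$ be the unit-weight Laplacian of the grid $\{1,\dots,m\}^d$. There is a constant $c>0$ such that every support graph with condition number $\kappa$ contains the $d$-dimensional grid of side $\lfloor cm/\kappa\rfloor$ as a minor. The infimum of the condition numbers of support graphs with at most $t$ extra edges is*

$$\Theta\Bigl(1+\frac m{(t+1)^{1/d}}\Bigr).$$

*Proof.* Let $\ell=\lceil c_1\kappa\rceil$, where $c_1$ is a large constant, and let $s=\lfloor m/(16\ell)\rfloor$. If $s=0$, then $\kappa=\Omega(m)$, and both the claim about minors and the lower bound are trivial. Otherwise place a grid $H$ of side $s$ and spacing $16\ell$ inside the given grid, at distance at least $6\ell$ from the boundary.

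To each vertex of $H$ we associate the cube of radius $5\ell$ around it. To each edge of $H$ we associate the box that extends from $4\ell$ to $12\ell$ along the edge and has radius $\ell$ in the other directions. For each of these boxes $P$, let

$$f_v=\bigl(1-\mathrm{dist}_\infty(v,P)/\ell\bigr)_+ .$$

Then $f$ has plateau $P$, and $A(f)=O(\ell^{d-2})$. The boxes of an edge and of its endpoint share at least $\ell^d$ vertices. All other pairs of functions have disjoint supports.

By the Plateau Lemma, the components of $f$ divide $P$ into classes with $O(\kappa\ell^{d-2})$ edges between them. By the isoperimetric inequality for a box of side $O(\ell)$, a set $Z\subseteq P$ with $|Z|\le|P|/2$ has $\Omega(|Z|/\ell)$ edges to the rest of $P$. The classes other than the largest therefore contain $O(\kappa\ell^{d-1})$ vertices in total. This is less than $\ell^d/2$ if $c_1$ is large enough.

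For each box, select the component that contains its largest class. The components selected for an edge and for its endpoint must then meet, so $H$ is a minor of $B$. Since $H$ has at least $(s-1)^d$ independent cycles, we get $(s-1)^d\le t$. The lower bound on $\kappa$ follows.

For the upper bound we use the construction of §3. Let $j$ be the largest integer with $1\le j\le m$ and $dj^d\le t$, or let $j=1$ if there is none. The groups are $j^d$ boxes whose sides are $\lfloor m/j\rfloor$ or $\lceil m/j\rceil$. Each further level is obtained by halving all sides longer than 1 as evenly as possible. We take $\tilde Q=Q$, which has at most $t$ edges.

Let $y_U$ be the mean of $x$ on a box $U$ of the hierarchy, and let $\rho$ be the longest side of $U$. For any slice $F$ of $U$ by a coordinate hyperplane, the Cauchy–Schwarz inequality along the lines perpendicular to $F$ gives

$$\sum_{v\in F}(x_v-y_U)^2\le O(1/\rho)\sum_{v\in U}(x_v-y_U)^2+O(\rho)A_U(x).$$

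By the Poincaré inequality for a box, the right side is $O(\rho)A_U(x)$.

The boundary of $U$ and the boundaries of its children lie in $O(1)$ slices. Hence (2.1) and the bound of Lemma 3.2 hold with $O(\rho)$ as the coefficient. At level $i$, every box with more than one vertex has $\rho=O(2^{-i}m/j)$. Summing over the levels, and bounding the core by (5.3), gives $S\preceq O(m/j)A$. Lemma 3.1 completes the proof. □

For $d\ge3$, a large enough grid contains any fixed graph as a minor. Support graphs that exclude a fixed minor, and planar ones in particular, therefore have $\kappa=\Omega(m)$ on this problem. A tree already attains $O(m)$.

**7. Conclusions.** Combining the extra edges of Vaidya with the extra vertices of Gremban and Miller gives a class of preconditioners whose best performance can be determined up to constants. With $t$ extra edges, the optimal condition number is $\Theta(1+n/(t+1))$ in the worst case and $\Theta(1+m/(t+1)^{1/d})$ on a grid of fixed dimension $d\ge2$.

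Two questions remain. The first is whether the general construction can be carried out efficiently. Our proof minimizes over all partitions, and it uses the theorem of [16] only as an existence result. The second is whether the worst-case bound can be attained without extra vertices, by a reweighted subgraph.
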